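# Limits to Estimating a Panel Data Binary Response Model with Discrete Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the triangular panel data binary response model of Tiwari (2021) with one regressor, a known normal reduced form, i.i.d. idiosyncratic errors and finitely supported instruments. The data are generated with normal errors, but the model leaves the laws of the structural errors given the reduced form errors unrestricted. Although the control functions are valid and the regressor has full support, a binary instrument does not identify the average structural function (ASF), however long the panel. With any finite support and a fixed number of periods, honest confidence intervals for the ASF or for average partial effects at generic points cannot shrink faster than $(\log N)^{-1/2}$. We sharpen this bound to a rate that measures how close the support is to a lattice. With five or more periods, a covariance condition and a mild Diophantine condition, the sharpened rate is attained.

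## 1 Introduction

Blundell and Powell (2004) and Imbens and Newey (2009) identify the average structural function (ASF) of a triangular system by averaging a regression function over a control variable. This requires that the support of the control be unchanged when the endogenous regressor is held fixed. Newey and Stouli (2021) (henceforth NS) note that discrete instruments cannot meet the requirement, and they restore identification by restricting the regression function. D'Haultfœuille and Février (2015) (DF) and Torgovitsky (2015) avoid it when the outcome is strictly monotone in a scalar error, which excludes binary responses.

Panel data appear to offer another route. With unrestricted individual effects, average effects in short binary panels are usually only bounded (Chernozhukov et al., 2013). Liu, Poirier and Shiu (2021) obtain point identification and polynomial rates under an index restriction on the individual effect, for regressors that are exogenous given that effect. Tiwari (2021) (TW), building on Papke and Wooldridge (2008), also allows endogeneity with respect to the idiosyncratic error. TW uses posterior means of the reduced form errors as control functions. He argues that a regressor with large support then point identifies the ASF and the average partial effect (APE) even with discrete instruments. His estimator is a probit, and semiparametric estimation is left open.

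In this paper we determine how much survives when the probit restriction is removed. We keep the normal reduced form and treat it as known. We also take one regressor and i.i.d. idiosyncratic errors. All results are evaluated at data generating processes with normal errors, where TW's probit is correctly specified, and the lower bounds concern generic evaluation points.

First, if the shifts that the instruments induce in the regressor lie in a lattice, the ASF and the APE are not identified for any number of periods. This covers every binary instrument. Secondly, for any finite support, honest confidence intervals have length at least of order $(\log N)^{-1/2}$. This holds even under TW's linear conditional mean restriction, and even if the reduced form errors are observed. Thirdly, without the mean restriction we prove a lower bound that depends on the arithmetic of the support, and we construct a confidence band that attains it. The band needs five periods, a covariance condition and a mild Diophantine condition. For a three-point support with finite irrationality exponent $\mu$, the optimal power of $1/\log N$ is $1/\mu$.

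Several of the ideas have precedents. DF obtain identification from the group generated by a discrete instrument, and periodic indeterminacies arise in duration models (Abbring and Ridder, 2015). Logarithmic rates are familiar from normal deconvolution (Carroll and Hall, 1988). Diophantine approximation governs the rates in the boxcar problem of Johnstone and Raimondo (2004). We pass from a modulus of continuity to confidence intervals in the manner of Low (1997), and we use Esseen's smoothing argument and Minty's (1962) parametrization of a monotone graph. To our knowledge, neither the non-identification result nor any rate bound was available for this model.

Section 2 presents the model and the results. Section 3 computes the rate for particular instruments, and section 4 concludes. The longer proofs are in Appendix A.

## 2 Model Specification and Limits to Identification and Estimation

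We observe $N$ independent individuals for $T$ periods. Dropping the individual subscript, the model is

$$y_t=1\{x_t+\theta+\zeta_t>0\},\qquad x_t=\pi z_t+\alpha+\epsilon_t. \tag{2.1}$$

The scalar $x_t$ is the only regressor. Its coefficient has a known sign and is normalized to one. Let $X$ and $Z$ be the histories of $x_t$ and $z_t$. Let $V$ be the history of $\upsilon_t=\alpha+\epsilon_t$. We maintain the following assumptions throughout.

**AS 1** The pairs $(\zeta_t,\epsilon_t)$ are i.i.d. and independent of $(Z,\theta,\alpha)$.

**AS 2** $\theta$ is independent of $Z$ given $\alpha$.

**AS 3** $\alpha|Z\sim \mathrm N(\mathrm E(\alpha|Z),\sigma_\alpha^2)$ and $\epsilon_t\sim\mathrm N(0,\sigma_\epsilon^2)$, with positive variances.

**DI** $z_t$ takes finitely many values, and every sequence of these values has positive probability. The shift $c_t=\pi z_t$ has a support $\mathcal C$ with $K\ge2$ points.

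AS 1 to AS 3 are TW's assumptions of the same names, with i.i.d. idiosyncratic errors added. The reduced form parameters and the law of $Z$ are fixed and known. Both restrictions only strengthen the lower bounds. By moving a constant into $\alpha$, we take $\min\mathcal C=0$.

A *structure* $S$ consists of a law of $\theta$ given $\alpha$ and a law of $\zeta_t$ given $\epsilon_t$. Let $\mathcal S$ be the set of all structures, and let $P_S$ be the law of one individual's data. The ASF is

$$G_S(x)=\Pr(x+\theta+\zeta_t>0).$$

With $A=\theta+\alpha$ and $W_t=-\zeta_t-\epsilon_t$, we have

$$y_t=1\{W_t<A+c_t\},\qquad G_S(x)=\Pr(x+A-\alpha-W_t-\epsilon_t>0). \tag{2.2}$$

We call a structure $S_0$ *normal* if

$$A|\alpha\sim\mathrm N(m(\alpha),\sigma_A^2),\qquad W_t|\epsilon_t\sim\mathrm N(\lambda\epsilon_t,\sigma_W^2),$$

where $m$ is affine and both variances are positive. An intercept in $W_t$ can be moved into $A$. Throughout, $S_0$ is a normal structure, with ASF $G_0$, law $P_0$ and expectation $\mathrm E_0$. Our positive results need $\lambda\ne0$, that is, $\mathrm{Cov}(\zeta_t+\epsilon_t,\epsilon_t)\neq0$.

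The measures of interest are finite sums $\tau(S)=\sum_j\omega_jG_S(\bar x_j)$. They include the ASF at $\bar x$ and the APE $\{G_S(\bar x+\Delta)-G_S(\bar x)\}/\Delta$. Define

$$\tau'=\sum_j\omega_jG_0'(\bar x_j),\qquad \tau''=\sum_j\omega_jG_0''(\bar x_j).$$

The functions $G_0'$ and $G_0''$ are analytic, are not identically zero, and vanish at infinity. Hence, for the ASF or for the APE with a given $\Delta$, both $\tau'$ and $\tau''$ are nonzero outside a discrete set of $\bar x$.

### 2.1 Identification of Average Structural Function and Average Partial Effects

TW's control functions are $\hat\alpha=\mathrm E(\alpha|X,Z)$ and $\hat\epsilon_t=\upsilon_t-\hat\alpha$.

**Proposition 1** *For every structure, $(\theta,\zeta_t)$ is independent of $(X,Z)$ given $(\hat\alpha,\hat\epsilon_t)$. However, the support of $(\hat\alpha,\hat\epsilon_t)$ given $x_t=\bar x$ has unconditional probability zero.*

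**Proof of Proposition 1** Given $(X,Z)$, $\alpha$ is normal with mean $\hat\alpha$ and a constant variance. Given $(\alpha,X,Z)$, the law of $(\theta,\zeta_t)$ depends only on $\alpha$ and $\upsilon_t-\alpha$. Integrating out $\alpha$ proves the first claim. The sum $\hat\alpha+\hat\epsilon_t=\upsilon_t$ has a density, but given $x_t=\bar x$ it lies in the finite set $\bar x-\mathcal C$. ∎

**Remark 1** The proof of Lemma 3 in TW shows that each control function separately has full conditional support. The partial mean needs the joint support, and so the obstacle noted by NS remains in the panel. TW's parametric estimator is not affected when its probit specification is correct.

Proposition 1 rules out one identification argument. To settle identification itself, fix a positive $c_*\in\mathcal C$ and let $\|\cdot\|$ denote the distance to the nearest integer. Define

$$D(k)=\max_{c\in\mathcal C}\|kc/c_*\|,\qquad k=1,2,\ldots$$

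The set $\mathcal C$ lies in a lattice exactly when $D(k)=0$ for some $k$.

**Theorem 1** *Let $S_0$ be normal.*

*(a) Suppose that $\mathcal C$ lies in a lattice and $\tau''\ne0$. For every $T$, the values of $\tau$ over the structures with $P_S=P_0$ include an interval of positive length. This remains true if $\alpha$ and the $\epsilon_t$ are observed, and the interval depends on $T$ only through the marginal law of $\alpha$.*

*(b) Suppose that $\mathcal C$ does not lie in a lattice, $T\ge5$ and $\lambda\neq0$. Then every $S\in\mathcal S$ with $P_S=P_0$ has $G_S=G_0$.*

**Proof of Theorem 1** See Appendix A.

Part (a) has a simple explanation. Suppose that $h$ is strictly increasing and $h(u+c)=h(u)+c$ for all $c\in\mathcal C$. Replacing $(A,W_t)$ by $(h(A),h(W_t))$ changes no outcome in (2.2), but it can change the ASF. The large support of $x_t$ does not prevent this.

### 2.2 A Lower Bound for Estimation

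Define

$$M(L)=\min_{k\ge1}\{k+L\,D(k)\},\qquad \rho(L)=\frac1L+\frac1{M(L)^2},\qquad \rho_N=\rho\big(\sqrt{\log N}\big). \tag{2.3}$$

For $b\geq 1$ we have $M(L)\le M(bL)\le bM(L)$. Multiplying $L$ by a constant therefore changes $\rho(L)$ by at most a constant factor.

**Theorem 2** *Let $S_0$ be normal, fix $T\geq1$, and suppose that $\tau'\ne0$. There are a constant $\gamma>0$ and structures $S_N$ for which the total variation distance between the laws of the whole sample under $S_N$ and $S_0$ tends to zero, even if $\alpha$ and the $\epsilon_t$ are observed. For large $N$:*

*(a) the $S_N$ can be chosen so that $\mathrm E(\theta|\alpha)$ and $\mathrm E(\zeta_t|\epsilon_t)$ are affine and*
$$|\tau(S_N)-\tau(S_0)|\ge\gamma(\log N)^{-1/2};$$

*(b) if also $\tau''\neq0$, the $S_N$ can instead be chosen so that*
$$|\tau(S_N)-\tau(S_0)|\ge\gamma\rho_N.$$

**Proof of Theorem 2** See Appendix A.

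Call a confidence interval *honest* if its coverage is at least $1-\nu$ under every structure, for a fixed $\nu<1/2$. Under $S_0$, such an interval contains both $\tau(S_0)$ and $\tau(S_N)$ with probability at least $1-2\nu-o(1)$. Its length is then at least the gap in Theorem 2. Likewise, under one of the two structures, any estimator errs by at least half the gap with probability at least $1/2-o(1)$.

**Remark 2** The structures in part (a) satisfy TW's AS 1 to AS 3 and his control function assumption. They also satisfy the linearity condition of his Lemma 1, with an intercept. What we drop is the independence (his AS 4) and normality of the residual. An estimator that is $\sqrt N$-consistent at $S_0$ thus has an error of order at least $(\log N)^{-1/2}$ under departures that no test can detect. The structures in Theorem 1(a) and Theorem 2(b) need not have affine conditional means.

### 2.3 Attaining the Lower Bound

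For $B>0$, define a distance between laws of the data by

$$\|P-P'\|_*=\max_{0\le j\le4}\ \max_z\ \sup_{s\in\mathbb C^T}e^{-B|s|^2}\left|\int y_1\cdots y_j\,e^{s'V}1\{Z=z\}\,d(P-P')\right|.$$

Also let

$$\tilde\rho(L)=\sum_{k\ge1}\frac{e^{-2k}}{k+LD(k)}.$$

**Proposition 2** *Let $T\ge5$, let $S_0$ be normal with $\lambda\ne0$, and fix $B>0$. There is a constant $C$ such that, for all small $\delta>0$ and all $S\in\mathcal S$ with $\|P_S-P_0\|_*\le\delta$,*
$$\sup_x|G_S(x)-G_0(x)|\le C\,(\rho+\tilde\rho)\big(\sqrt{\log(1/\delta)}\big).$$

**Proof of Proposition 2** See Appendix A.

No smoothness, completeness or moment condition is placed on $S$.

Let $\hat P_N$ be the empirical law, and retain every structure with $\|\hat P_N-P_S\|_*<N^{-1/4}$. At each $x$, our confidence band runs from the infimum to the supremum of the retained values $G_S(x)$. If no structure is retained, the band is $[0,1]$.

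**Theorem 3** *Let $T\geq5$, and let $B$ be a large enough constant, depending only on $T$ and the reduced form. The band covers the whole function $G_S$ with probability $1-O(N^{-1/4})$, uniformly over $\mathcal S$. At each normal $S_0$ with $\lambda\neq0$, its maximal width is at most*
$$C\big\{\rho_N+\tilde\rho(\sqrt{\log N})\big\}$$
*with probability tending to one. If $\inf_ke^kD(k)>0$, this bound is $O(\rho_N)$.*

**Proof of Theorem 3** See Appendix A.

**Remark 3** Coverage is uniform, but the width is evaluated at normal structures. No honest band can shrink uniformly over $\mathcal S$: for every finite $\mathcal C$, the proof of Theorem 2 produces observationally equivalent structures with different ASFs. The band serves to establish the rate, and we do not offer an algorithm for computing it.

## 3 Rates for Particular Instruments

The irrationality exponent of an irrational number $\beta$ is

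$$\mu=\inf\{\mu':\inf_kk^{\mu'-1}\|k\beta\|>0\}.$$

It is at least 2, and it equals 2 for almost every $\beta$. The number $\beta$ is *badly approximable* if $\inf_kk\|k\beta\|>0$. An example is $\sqrt2$.

**Corollary 1** *Let $T\ge5$, let $S_0$ be normal with $\lambda\ne0$, and let $\tau'\tau''\ne0$. In each of the following cases, the optimal length at $S_0$ of an honest interval is of exact order $\rho_N$.*

*(i) If $\mathcal C$ lies in a lattice, then $\rho_N\asymp1$.*

*(ii) If $\mathcal C=\{0,c_*,\beta c_*\}$ and $\beta$ is irrational with finite exponent $\mu$, then*
$$\liminf_{N\to\infty}\frac{\log(1/\rho_N)}{\log\log N}=\frac1\mu.$$
*Moreover, $\rho_N\asymp(\log N)^{-1/2}$ if and only if $\beta$ is badly approximable.*

*(iii) If $K\ge4$, then $\rho_N\asymp(\log N)^{-1/2}$ for Lebesgue almost every $\mathcal C$.*

**Proof of Corollary 1** In case (i), $M$ is bounded, and the interval covering the whole range of $\tau$ attains the rate.

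Suppose next that $D(k)\ge\gamma k^{1-\mu'}$ for all $k$, where $\mu'\ge2$. Then the last condition of Theorem 3 holds. Considering $k\ge L^{1/\mu'}$ and $k<L^{1/\mu'}$ separately gives $M(L)\ge\min(1,\gamma)L^{1/\mu'}$. Hence $\rho_N=O((\log N)^{-1/\mu'})$. This proves the upper bounds in (ii).

It also proves (iii). The pairs $(\beta_1,\beta_2)\in[0,1]^2$ with $\max_i\|k\beta_i\|<1/k$ have measure at most $4/k^2$. By the Borel–Cantelli lemma, we may take $\mu'=2$ almost everywhere.

For the lower bounds in (ii), let $1<\mu'<\mu$. Then $\|k\beta\|\le k^{1-\mu'}$ infinitely often. At $L=k^{\mu'}$ we get $M(L)\le2k$, so $\rho(L)\ge L^{-2/\mu'}/4$. Similarly, at $L=k/\|k\beta\|$ we get $L\rho(L)\ge1/(4k\|k\beta\|)$, which is unbounded unless $\beta$ is badly approximable. In both cases, choose $N$ with $\sqrt{\log N}\in[L/2,L]$. ∎

A single integer-valued instrument falls under (i). Two binary instruments with positive coefficients $\pi_1$ and $\pi_2$ give the same $D(k)$ as a three-point support with $\beta=\pi_2/\pi_1$.

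## 4 Concluding Remarks

In the model studied here, valid control functions and a regressor with large support do not make up for a discrete instrument. At normal structures with $T\geq5$ and $\lambda\neq0$, the ASF is identified exactly when the shifts do not lie in a lattice. Even then, honest inference improves at most logarithmically with the sample size. The precision of the probit control function estimator therefore comes from its restrictions on the residual.

Three questions remain open. We do not know whether five periods are needed for the upper bound. The least favorable structures in Theorem 2 have discrete conditional laws, so uniform smoothness restrictions might permit faster rates. Finally, our results do not cover several endogenous regressors or a continuous exogenous regressor.

## Appendix A Proofs

The positive constants $C$ and $\gamma$ may change from line to line. They may depend on $S_0$, the reduced form, $T$, $B$ and $\tau$, but not on $S$, $x$, $N$, $q$ or $L$. The parameters $q$ and $L$ are always large. We drop the subscript $t$ when one period is involved.

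Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Since $\Phi(u+iv)=\int_{-\infty}^u\phi(s+iv)\,ds$, we have $|\Phi(u+iv)|\le e^{v^2/2}$.

Under $S_0$, $\epsilon|W\sim\mathrm N(b_0W,\sigma_0^2)$ with $\sigma_0>0$. Put

$$\Psi(y)=\Phi\left(\frac{y+A-\alpha-(1+b_0)W}{\sigma_0}\right).$$

Each derivative of $\Psi$ is bounded by a constant, and $G_0^{(j)}(x)=\mathrm E_0\Psi^{(j)}(x)$. Suppose that $A$ and $W$ are replaced by $A+p_1(A)$ and $W+p_2(W)$. Integrating out $\epsilon$ in (2.2) shows that the ASF becomes

$$\mathrm E\,\Psi\big(x+p_1(A)-p_2(W)\big). \tag{A.1}$$

This formula holds for any law of $A$ given $\alpha$.

For a function $h$, let $S^h$ be the structure obtained from $S_0$ by replacing $(A,W)$ with $(h(A),h(W))$.

### A.1 The lower bounds

**Lemma A1** *Let $h_{k,b}(u)=u+b\sin(2\pi ku/c_*)$, where $|b|\le c_*/(4\pi k)$, so that $1/2\le h_{k,b}'\le3/2$. If $\tau''\ne0$, there is an integer $k_0$ such that, for all $k\ge k_0$ and all such $b$,*
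$$\max_\pm|\tau(S^{h_{k,\pm b}})-\tau(S_0)|\ge|\tau''|b^2/4.$$

**Proof** Let $\vartheta=2\pi k/c_*$ and $Y=\sin\vartheta A-\sin\vartheta W$. By (A.1) and Taylor's formula,

$$\tau(S^{h_{k,b}})+\tau(S^{h_{k,-b}})-2\tau(S_0)=b^2\sum_j\omega_j\mathrm E_0[\Psi''(\bar x_j)Y^2]+O(b^4).$$

Here

$$Y^2=1-\tfrac12\cos2\vartheta A-\tfrac12\cos2\vartheta W-\cos\vartheta(A-W)+\cos\vartheta(A+W).$$

Since $(A,W)$ has a density, the Riemann–Lebesgue lemma shows that the sum over $j$ tends to $\tau''$ as $k\to\infty$. Also $b^4=O(b^2/k^2)$. The left side is therefore at least $|\tau''|b^2/2$ in absolute value for large $k$. ∎

**Proof of Theorem 1(a)** Choose $k\ge k_0$ with $D(k)=0$. Each $h=h_{k,b}$ is strictly increasing and satisfies $h(u+c)=h(u)+c$ for $c\in\mathcal C$. Thus $W_t<A+c_t$ if and only if $h(W_t)<h(A)+c_t$. The outcomes, $Z$, $\alpha$ and the $\epsilon_t$ are all unchanged.

The map $b\mapsto\tau(S^{h_{k,b}})$ is continuous by (A.1) and nonconstant by Lemma A1. By (A.1), it involves $T$ only through the law of $\alpha$. ∎

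**Lemma A2** *Let $\mathcal N_q(m)$ be the law on $q^{-1}\mathbb Z$ with weights proportional to $\phi((u-m)/\sigma_A)$, and fix a constant $C_1$. Uniformly in $m$ and $f$, the expectations of $f$ under $\mathcal N_q(m)$ and $\mathrm N(m,\sigma_A^2)$ differ by*

*(i) $O(e^{-\gamma q^2})$, if $f$ is entire and $|f(u+iv)|\le(1+|u-m|)e^{C_1v^2}$;*

*(ii) $O(1/q)$, if $|f|$ and the Lipschitz constant of $f$ are at most $C_1$.*

**Proof** Let $n$ be the density of $\mathrm N(m,\sigma_A^2)$. In case (i), Poisson summation gives

$$q^{-1}\sum_{u\in q^{-1}\mathbb Z}f(u)n(u)=\sum_{j\in\mathbb Z}\int f(u)n(u)e^{-2\pi ijqu}\,du.$$

For $j\neq0$, move the contour to imaginary part $-v\,\mathrm{sign}(j)$. This bounds the $j$th term by

$$C\exp\{(C_1+1/(2\sigma_A^2))v^2-2\pi|j|qv\}.$$

Minimizing over $v$ gives $Ce^{-\gamma j^2q^2}$. The case $f=1$ controls the normalizing constant.

In case (ii), the Riemann sum of $fn$ differs from its integral by at most $q^{-1}\int|(fn)'|$. ∎

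**Proof of Theorem 2** Let $S^q$ be $S_0$ with $A$ replaced by $A^q$, where $A^q|\alpha\sim\mathcal N_q(m(\alpha))$. Given $\alpha$, $Z$ and the $\epsilon_t$, the probability of an outcome sequence is the expectation of

$$f(u)=\prod_t\Phi\big((2y_t-1)(u+c_t-\lambda\epsilon_t)/\sigma_W\big)$$

at $u=A$ or at $u=A^q$. By Lemma A2(i), the laws of the whole sample under $S^q$ and $S_0$ are within $CNe^{-\gamma q^2}$ in total variation, even when $\alpha$ and the $\epsilon_t$ are included.

Take $q\in[q_0,2q_0]$, where $q_0$ is a large multiple of $\sqrt{\log N}$. The distance then tends to zero. We now alter $S^q$ in ways that leave the outcomes unchanged.

*(a)* Let $\lfloor w\rfloor$ be the largest point of $\Lambda=q^{-1}\mathbb Z+\mathcal C$ that does not exceed $w$. Since $A^q+c_t\in\Lambda$, replacing $W_t$ by $\lfloor W_t\rfloor$ changes no outcome.

The function $s_q(w)=w-\lfloor w\rfloor$ has period $1/q$ and values in $[0,1/q]$. A period contains at most $K$ gaps of $\Lambda$, so the mean of $s_q$ satisfies

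$$\bar s_q=\frac q2\sum(\text{gap})^2\ge\frac1{2Kq}.$$

By (A.1) and Lemma A2(i), the new ASF is

$$\mathrm E_0\Psi(x+s_q(W))+O(e^{-\gamma q^2})=G_0(x)+\mathrm E_0[\Psi'(x)s_q(W)]+O(q^{-2}).$$

The function $s_q-\bar s_q$ has a primitive bounded by $q^{-2}$. Integration by parts in $W$ therefore replaces $s_q(W)$ by $\bar s_q$ at a cost of $O(q^{-2})$. Hence $\tau$ changes by $\bar s_q\tau'+O(q^{-2})$, which is at least $\gamma/q$ in absolute value.

It remains to make the conditional means exactly affine. The mean of $\mathcal N_q(m)$ is $m+O(e^{-\gamma q^2})$ by Lemma A2(i). If $W\sim\mathrm N(m,\sigma_W^2)$, the Fourier series of $s_q$ gives

$$\mathrm E\lfloor W\rfloor=m-\bar s_q+O(e^{-\gamma q^2}).$$

Both errors are uniform in $m$, and both means are continuous and strictly increasing in $m$. We can thus move the centers $m(\alpha)$ and $\lambda\epsilon$ measurably, by $O(e^{-\gamma q^2})$, so that

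$$\mathrm E(A^q|\alpha)=m(\alpha),\qquad \mathrm E(\lfloor W\rfloor|\epsilon)=\lambda\epsilon-\bar s_q.$$

Such a move changes a normal law by $O(e^{-\gamma q^2})$ in total variation, and Lemma A2 is uniform in the center. All the preceding estimates therefore continue to hold.

*(b)* For $c\ne c'$ in $\mathcal C$, the proportion of $q\in[q_0,2q_0]$ with $\|q(c-c')\|<1/(4K^2)$ tends to $1/(2K^2)$. We may therefore choose $q$ so that distinct pairs $(u,c)\in q^{-1}\mathbb Z\times\mathcal C$ give points $u+c$ at least $1/(4K^2q)$ apart.

Let $k_1$ attain the minimum in $M(q)$. For a small constant $\gamma_*$, put

$$k=k_0k_1,\qquad b=\pm\frac{\gamma_*}{k+qD(k)},\qquad h=h_{k,b}.$$

Since $D(k)\le k_0D(k_1)$, we have $|b|\ge\gamma_*/(k_0M(q))$. Moreover,

$$|h(u+c)-h(u)-c|\le2\pi|b|D(k)\le2\pi\gamma_*/q.$$

Because $h'\ge1/2$, the map $u+c\mapsto h(u)+c$ is strictly increasing on $\Lambda$ once $\gamma_*$ is small enough.

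Replace $A^q$ by $h(A^q)$, and replace $W_t$ by the image of $\lfloor W_t\rfloor$ under this map. No outcome changes. The new $W_t$ is within $C/q$ of $h(W_t)$. By (A.1) and Lemma A2(ii), the new ASF is within $C/q$ of $G_{S^h}$.

By Lemma A1, one choice of sign therefore moves $\tau$ by at least $\gamma M(q)^{-2}-C/q$. The larger of this gap and the gap in (a) is at least a constant multiple of $\rho(q)\asymp\rho_N$. ∎

### A.2 The upper bounds

Fix a probability density $\kappa$ in the Schwartz class whose Fourier transform is supported in $[-1,1]$. Call a Borel set $\mathcal U\subset\mathbb R^2$ an *upper set* if it is closed under increases of either coordinate. Let $\|P-P'\|_\uparrow$ be the supremum of $|P(\mathcal U)-P'(\mathcal U)|$ over upper sets.

**Lemma A3** *Let $P_2$ be a fixed finite mixture of nondegenerate normal laws on $\mathbb R^2$. Let $P$ and $P_1$ be laws with mass $O(1/q)$ outside $[-q,q]^2$, whose characteristic functions differ by at most $q^{-5}$ on $[-q,q]^2$. If $\|P_1-P_2\|_\uparrow=O(1/q)$, then $\|P-P_2\|_\uparrow=O(1/q)$.*

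**Proof** Let $\mathcal K$ be the law with density $q^2\kappa(qv_1)\kappa(qv_2)$. By Fourier inversion, the density of $(P-P_1)*\mathcal K$ is $O(q^{-3})$. Its total variation is thus $O(1/q)$ on $[-2q,2q]^2$, and also outside that square by the tail condition. Translates of upper sets are upper sets, so

$$\|(P-P_2)*\mathcal K\|_\uparrow\le C/q.$$

Choose a constant $b$ with $p=\mathcal K([-b/q,b/q]^2)\ge3/4$. For $v$ in this square, the set $\mathcal U-(b/q,b/q)-v$ contains $\mathcal U$. Its $P_2$ measure exceeds $P_2(\mathcal U)$ by at most $C/q$, because a translation by $O(1/q)$ moves $P_2$ by $O(1/q)$ in total variation. Evaluating the convolution at $\mathcal U-(b/q,b/q)$ gives

$$p\,(P-P_2)(\mathcal U)-(1-p)\|P-P_2\|_\uparrow\le C/q.$$

The opposite translation gives the same inequality for $(P_2-P)(\mathcal U)$. Taking suprema yields $(2p-1)\|P-P_2\|_\uparrow\le C/q$. ∎

**Proof of Proposition 2** A change of units only changes $B$, so we assume that $W$ has variance one under $S_0$. Write $\delta=\exp(-B_1L^2)$, where $B_1$ is a large constant. It suffices to prove the bound $C(\rho+\tilde\rho)(L)$. Unmarked expectations and probabilities refer to $S$.

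Steps 1 to 4 show that $G_S$ is within $O(1/L)$ of $G_{S^h}$ for a nondecreasing $h$. Step 5 shows that $h$ almost commutes with the shifts in $\mathcal C$. Step 6 bounds the effect of such an $h$ on the ASF.

*Step 1: moments determined by the data.* For complex $r$, define

$$F_r(a)=\mathrm E\left[1\{W<a\}\exp\left(\frac{r\epsilon}{\lambda\sigma_\epsilon^2}-\frac{r^2}{2\lambda^2\sigma_\epsilon^2}\right)\right].$$

This function is entire in $r$ and bounded by $e^{C|r|^2}$. For real $r$, it is the probability that $W<a$ when $\epsilon\sim\mathrm N(r/\lambda,\sigma_\epsilon^2)$. Under $S_0$ it therefore equals $\Phi(a-r)$.

Let $j\le4$, and let $z$ be a history whose first $j$ shifts are any given $c_1,\ldots,c_j\in\mathcal C$. With $r_t=\lambda\sigma_\epsilon^2s_t$, AS 1 gives

$$\mathrm E[y_1\cdots y_je^{s'V}|Z=z]=e^{\sigma_\epsilon^2\sum_ts_t^2/2}\,\mathrm E\Big[e^{\alpha\sum_ts_t}\prod_{t\le j}F_{r_t}(A+c_t)\Big|Z=z\Big].$$

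Since $T\ge5$, we can use $s_T$ to give $\sum_ts_t$ any value. By AS 2 and AS 3, the unconditional law of $(A,\alpha)$ has a density with respect to its law given $Z=z$. That density is a fixed finite combination of exponentials in $\alpha$. Hence the function

$$H(s_0,r_1,\ldots,r_j)=\mathrm E\Big[e^{s_0\alpha}\prod_{t\le j}F_{r_t}(A+c_t)\Big]$$

differs from its value $H_0$ under $S_0$ by at most $\delta\exp\{C(1+|s_0|^2+\sum|r_t|^2)\}$. For $B_1$ large,

$$|H-H_0|\le e^{-100L^2}\quad\text{when all arguments have modulus at most }2L. \tag{A.2}$$

By Cauchy's estimates, the same bound holds up to a constant for derivatives of any fixed order, at arguments of modulus at most $L+1$.

*Step 2: the shape of $F_r$.* Let $f_r=-\partial_rF_r$ and $\dot f_r=\partial_rf_r$. Define

$$Q(r,v)=f_v\dot f_r-f_r\dot f_v+(r-v)f_rf_v,$$

with all terms evaluated at the same $a$. Under $S_0$ we have $f_r=\phi(a-r)$ and $\dot f_r=(a-r)f_r$, so $Q=0$.

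The conjugate of $F_r$ is $F_{\bar r}$. At $a=A$, the moment $\mathrm E|Q(r,v)|^2$ is therefore a combination of derivatives of $H$ with $j=4$, with coefficients of size $O(L^2)$. It is at most $e^{-90L^2}$ for $|r|,|v|\le L+1$. The mean value inequality for analytic functions and Markov's inequality then give

$$\sup_{|r|,|v|\le L}|Q(r,v)|\le e^{-20L^2} \tag{A.3}$$

outside an event of probability $e^{-40L^2}$.

Consider next the quantities

$$F_L(a),\quad 1-F_{-L}(a),\quad f_{\pm L}(a),\quad F_0(a+c)-F_{-c}(a)\quad(c\in\mathcal C). \tag{A.4}$$

Under $S_0$, $A$ has Gaussian tails and the last quantity is zero. By (A.2), all their second moments at $a=A$ are at most $\eta_0^3$, where $\eta_0=e^{-\gamma_0L^2}$ for some $\gamma_0\in(0,1)$.

Put $\ell=\sqrt{\gamma_0}\,L/2$. Let $\mathcal A$ be the set of $a$ at which

- (A.3) holds;
- every quantity in (A.4) is at most $\eta_0$ in absolute value;
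- $F_\ell(a)\le1/3$ and $F_{-\ell}(a)\ge2/3$.

By (A.2) and Markov's inequality, $\Pr(A\notin\mathcal A)\le e^{-\gamma L^2}$.

Fix $a\in\mathcal A$. Since $\int_{-L}^Lf_r\,dr\ge1/2$, the maximum $n$ of $f_r$ over $[-L,L]$ is at least $1/(4L)$. By (A.4) it is attained at an interior point $u$, where $\dot f_u=0$. Consequently,

$$\partial_r\big[e^{(r-u)^2/2}f_r\big]=e^{(r-u)^2/2}\,Q(r,u)/n.$$

Integrating along the segment from $u$ to $r$ gives, for complex $|r|\le L$,

$$\big|f_r-ne^{-(r-u)^2/2}\big|\le8L^2e^{4L^2}e^{-20L^2}\le e^{-15L^2}.$$

At $r=\pm L$, this yields $\Phi(|u|-L)\le e^{-(L-|u|)^2/2}\le8L\eta_0$. A second integration gives

$$F_r=F_L+n\sqrt{2\pi}\,\{\Phi(u-r)-\Phi(u-L)\}+O(e^{-14L^2}).$$

Setting $r=-L$ shows that $n\sqrt{2\pi}=1+O(L\eta_0)$. Therefore

$$|F_r(a)-\Phi(u-r)|\le CL\eta_0\,e^{(\operatorname{Im}r)^2/2},\qquad |r|\le L.$$

The conditions at $r=\pm\ell$ now force $|u|\le\ell$.

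Define the nondecreasing, extended real valued function $g=\Phi^{-1}\circ F_0$. For $c\in\mathcal C$, including $c=0$, (A.4) gives

$$\Phi(g(a+c))=\Phi(u+c)+O(L\eta_0).$$

Since $\phi\ge\eta_0^{1/4}$ on $[-\ell-C,\ell+C]$, it follows that $g(a+c)=u+c+O(L\eta_0^{3/4})$.

Put $\eta=e^{-\gamma_1L^2}$ for a small enough $\gamma_1>0$. We have shown that $\Pr(A\notin\mathcal A)\le\eta$ and that, for $a\in\mathcal A$, $|r|\le L$ and $c\in\mathcal C$,

$$|F_r(a)-\Phi(g(a)-r)|\le\eta\, e^{(\operatorname{Im}r)^2/2},\qquad|g(a+c)-g(a)-c|\le\eta. \tag{A.5}$$

From now on let $q=\gamma_2L$, where $\gamma_2$ is small enough that $q\le L$, $\sigma_\epsilon q\le L$ and $e^{q^2/2}\le\eta^{-1/4}$.

*Step 3: the law of $g(A)$.* Let $U=g(A)$ if $A\in\mathcal A$, and $U=0$ otherwise. Let $U_0$ be an independent standard normal variable. By (A.2) and (A.5), for real $|s|\le q$ and $|r|\le L$,

$$\mathrm E[e^{is\alpha}1\{U+U_0>r\}]=\mathrm E_0[e^{is\alpha}1\{A+U_0>r\}]+O(\eta).$$

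As $\gamma_1$ is small, the case $s=0$ shows that both sums have mass $O(\eta)$ outside $[-L,L]$. It also gives

$$\Pr(|U|>q)\le2\Pr(|U+U_0|>q)=O(1/q).$$

Now integrate $e^{ivr}$ by parts over $[-L,L]$, and divide by $e^{-v^2/2}$, the characteristic function of $U_0$. For real $|v|,|s|\le q$, we obtain

$$\big|\mathrm Ee^{ivU+is\alpha}-\mathrm E_0e^{ivA+is\alpha}\big|\le CqL\eta^{3/4}\le\eta^{1/2}. \tag{A.6}$$

Let $R=C_0\sqrt{\log L}$. We take the constant $C_0$ large enough that every Gaussian tail beyond $R/5$ appearing below is $O(1/q)$. Fix $B_0$ with $B_0^2>\int v^2\kappa(v)\,dv$, and put $\xi=B_0/q$. We claim that

$$\text{every }u\in[-R,R]\text{ satisfies }|g(a)-u|<\xi\text{ for some }a\in\mathcal A. \tag{A.7}$$

To prove this, let $\psi(v)=(1-v^2/B_0^2)\kappa(v)$. This function has a positive integral and is nonpositive for $|v|\ge B_0$. Its Fourier transform is supported in $[-1,1]$. If $p_A$ denotes the density of $A$ under $S_0$, then (A.6) gives

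$$\mathrm E\psi(q(U-u))=q^{-1}\int\psi(v)\,p_A(u+v/q)\,dv+O(\eta^{1/2}).$$

For $|u|\le R$ we have $p_A(u)\ge L^{-C}$. Also $p_A(u+v/q)/p_A(u)\to1$, uniformly over such $u$ and $|v|\le\sqrt q$. The region $|v|>\sqrt q$ contributes less than any power of $1/L$. The expectation is thus at least $L^{-C}$. Hence $\Pr(|U-u|<\xi)>\eta\geq\Pr(A\notin\mathcal A)$, which proves (A.7).

*Step 4: reduction to $S^h$.* Let $h(u)$ be the $\Phi(u)$-quantile of $W$ under $S$. After randomizing at atoms, we can write $W=h(W^*)$, where $W^*$ is standard normal. The set $\{u:h(u)<a\}$ is a half-line with normal probability $\Phi(g(a))$. Hence

$$h(u)<a\ \text{ if }u<g(a),\qquad h(u)\ge a\ \text{ if }u>g(a). \tag{A.8}$$

By (A.6) and Lemma A3, the law of $(U,-\alpha)$ is within $C/q$, in $\|\cdot\|_\uparrow$, of the law of $(A,-\alpha)$ under $S_0$.

We next make the same comparison between $(W^*,\epsilon)$ and the pair $(W,\epsilon)$ under $S_0$. By (A.7), there are $O(Rq)$ points $g_1<\cdots<g_J$ in $g(\mathcal A)$ with gaps $O(\xi)$ and with endpoints within $\xi$ of $\mp R$. Apply (A.5) at $r=i\lambda\sigma_\epsilon^2s$. Using (A.8) and $\lambda^2\sigma_\epsilon^2\le1$, we get

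$$\big|\mathrm E[1\{W^*<g_j\}e^{is\epsilon}]-\mathrm E_0[1\{W<g_j\}e^{is\epsilon}]\big|\le\eta,\qquad|s|\le q.$$

Round the first coordinate of both pairs down to the grid, sending values below $g_1$ to $g_1$. The characteristic functions of the rounded pairs differ by $O(J\eta)$ on $[-q,q]^2$. Both first coordinates are standard normal, so rounding moves each by $O(\xi)$ outside an event of probability $O(1/q)$.

Outside that event, membership of a rounded pair in an upper set is bracketed by membership of the unrounded pair in two translates of that set by $O(\xi)$, and conversely. Lemma A3 therefore applies to the rounded pairs. Undoing the rounding in the same way gives the bound $C/q$ for $(W^*,\epsilon)$.

By (A.8), $h(U-\xi)\le A\le h(U+\xi)$ whenever $A\in\mathcal A$. Sets of the form $\{(u,v):h(u\pm\xi)+v>y\}$ are upper sets. Thus the distribution functions of $\theta=A-\alpha$ under $S$ and $S^h$ differ uniformly by $O(1/q)$. The same is true of $-\zeta=h(W^*)+\epsilon$. Since $\theta$ and $\zeta$ are independent,

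$$\sup_x|G_S(x)-G_{S^h}(x)|\le C/q. \tag{A.9}$$

*Step 5: $h$ almost commutes with the shifts.* Let $|u|,|u'|\le R-1$ and $c,c'\in\mathcal C$ satisfy $u+c+5\xi\le u'+c'$. By (A.7), choose $a,a'\in\mathcal A$ with

$$u<g(a)<u+2\xi,\qquad u'-2\xi<g(a')<u'.$$

By (A.5), $g(a+c)<g(a'+c')$, and so $a+c<a'+c'$. By (A.8), $h(u)+c\le h(u')+c'$. Taking one of the shifts to be zero gives

$$h(u+c-5\xi)\le h(u)+c\le h(u+c+5\xi),\qquad |u|\le R-C,\ c\in\mathcal C. \tag{A.10}$$

Subtracting a constant from $h$ affects neither (A.10) nor $G_{S^h}$, so we take $h(0)=0$. Complete the graph of $h$ by filling in its jumps. For every $s$, the completed graph has exactly one point of the form

$$(u,v)=(s-d(s),\,s+d(s)).$$

Both coordinates are nondecreasing in $s$. Hence $d$ is 1-Lipschitz, with $d(0)=0$ and $|u|\le2|s|$.

Let $|s|\le R/3$. Since $h(u-\xi)\le v\le h(u+\xi)$, (A.10) shows that the completed graph contains a point $(u'',v+c)$ with $|u''-u-c|\le6\xi$. The parameter of that point is within $3\xi$ of $s+c$, and its value of $d$ is within $3\xi$ of $d(s)$. Therefore

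$$|d(s+c)-d(s)|\le6\xi,\qquad|s|\le R/3,\ c\in\mathcal C. \tag{A.11}$$

Let $d^\circ$ be the $c_*$-periodic function that equals $d(s)-s\,d(c_*)/c_*$ on $[0,c_*]$. It is 2-Lipschitz. Iterating (A.11) with $c=c_*$ gives

$$|d(s)-d^\circ(s)|\le C\xi(1+|s|)\quad\text{on }I=[-R/4,R/4]. \tag{A.12}$$

In particular, $|d|\le C$ on $I$. By (A.11) and (A.12), $|d^\circ(s+c)-d^\circ(s)|\le C\xi$ on one period, and hence everywhere.

Let $d_k$ be the Fourier coefficients of $d^\circ$. Apply Parseval's identity to the derivative of $d^\circ$ and to these differences. Since $|e^{2\pi iv}-1|\ge4\|v\|$, we obtain

$$\sum_{k\ne0}\{|k|+qD(|k|)\}^2|d_k|^2\le C. \tag{A.13}$$

Put $\tilde d=d-d_0$. By (A.12) and (A.13), for any fixed $\gamma>0$,

$$\int_Ie^{-\gamma s^2}\tilde d(s)^2\,ds\le C\{M(q)^{-2}+q^{-2}\}\le C\rho(q). \tag{A.14}$$

*Step 6: the effect on the ASF.* Let $p(u)=h(u)-u-2d_0$ on the image of $I$ under $s\mapsto s-d(s)$, and let $p=0$ elsewhere. The image contains $[-R/5,R/5]$. By (A.1) and Taylor's formula,

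$$G_{S^h}(x)-G_0(x)=\int\chi(u)p(u)\,du+O\Big(\int e^{-\gamma u^2}p(u)^2\,du\Big)+O(1/q), \tag{A.15}$$

where

$$\chi(u)=p_A(u)\,\mathrm E_0[\Psi'(x)|A=u]-\phi(u)\,\mathrm E_0[\Psi'(x)|W=u].$$

Given $Z$, the vector $(A,\alpha,W)$ is normal under $S_0$. So $\chi$ is a finite linear combination of products of two fixed normal densities. One factor is evaluated at $u$, and the other at $x$ plus an affine function of $u$. Uniformly in $x$, it follows that $\chi$ and its Fourier transform $\hat\chi$ satisfy

$$|\chi(u)|+|\chi'(u)|\le Ce^{-\gamma u^2},\qquad|\hat\chi(v)|\le Ce^{-\gamma v^2}.$$

Substitute $u=s-d_0-\tilde d(s)$ in (A.15). Then $du=(1-\tilde d')\,ds\le2\,ds$. Also $p(u)=2\tilde d(s)$, except on the jumps of $h$, where $du=0$. By (A.14), the quadratic term in (A.15) is $O(\rho(q))$. The linear term is

$$2\int_I\chi(s-d_0-\tilde d)\,\tilde d\,(1-\tilde d')\,ds=2\int_I\chi(s-d_0)\,\tilde d\,ds-\int_I\chi(s-d_0)\,(\tilde d^{\,2})'\,ds+O(\rho(q)).$$

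The last integral is $O(\rho(q))$, by integration by parts and (A.14).

In the first integral on the right, replace $\tilde d$ by $d^\circ-d_0$ and replace $I$ by $\mathbb R$. By (A.12), this costs $O(1/q)$. Expanding $d^\circ-d_0$ in its Fourier series and using (A.13) bounds the result by

$$C\sum_{k\ne0}e^{-\gamma k^2}|d_k|\le C\tilde\rho(q).$$

Together with (A.9) and $q\asymp L$, this proves the proposition. ∎

**Proof of Theorem 1(b)** Here $D(k)>0$ for every $k$. Hence $M(L)\to\infty$, and $\tilde\rho(L)\to0$ by dominated convergence. If $P_S=P_0$, Proposition 2 applies for every small $\delta$. Letting $\delta\to0$ gives $G_S=G_0$. ∎

**Proof of Theorem 3** The law of $V$ is the same finite normal mixture under every structure. By Hölder's inequality, the $L^2$ norm of $\prod_t\upsilon_t^{n_t}$ is at most $\prod_t(Cn_t)^{n_t/2}$, where $C$ depends only on $T$ and the reduced form. We also have

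$$\sup_{s\in\mathbb C}|s|^ne^{-B|s|^2}\le(n/B)^{n/2},\qquad n!\ge(n/e)^n.$$

Expand $e^{s'V}$ in its power series, and bound the expected error of each sample moment by its standard deviation. For $B>e^2C$, this gives

$$\sup_S\mathrm E_S\|\hat P_N-P_S\|_*\le\frac{C'}{\sqrt N}\Big\{\sum_{n\ge0}(e^2C/B)^{n/2}\Big\}^T=O(N^{-1/2}).$$

By Markov's inequality, the true structure is retained with probability $1-O(N^{-1/4})$, uniformly over $\mathcal S$. This proves the coverage claim.

When $S_0$ is retained, every retained $S$ satisfies $\|P_S-P_0\|_*\le2N^{-1/4}$. Proposition 2 then bounds the width. Finally, if $D(k)\ge\gamma e^{-k}$ for all $k$, then

$$\tilde\rho(L)\le(\gamma L)^{-1}\sum_ke^{-k}=O(\rho(L)).\qquad\blacksquare$$
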